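\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\def\RR{\mathbb{R}}
\def\QQ{\mathbb{Q}}
\def\ZZ{\mathbb{Z}}
\def\ones{\mathbf{1}}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}

\title{Weight Sharing Removes the Bad Local Minima of Wide Deep CNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen and Hein conjectured that a deep network has no suboptimal local minima if one of its layers has as many neurons as there are training samples. For fully connected layers this turned out to be false at every width. We prove that it is true for convolutional layers. Consider a sigmoid or tanh CNN of any depth with a linear output layer, on images that are large compared with its filters and lower layers. If the last convolutional layer has at least $N-1$ neurons, then for arbitrary labels and almost every set of $N$ images, every local minimum is a global minimum with zero training error. No point of the parameter space is excluded, and $N$ may be arbitrarily large compared with the input dimension. The result extends to additional fully connected layers whose upper weight matrices have full rank. With slightly larger images, every suboptimal critical point at which the features are not constant is a strict saddle. The cause is weight sharing: if the filters are untied, then bad local minima reappear on an open set of training data, however wide the network is.
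\end{abstract}

\section{Introduction}

Training a neural network is NP-hard in the worst case \citep{Blum}, and a single neuron can already have exponentially many local minima \citep{Auer}. Large convolutional neural networks (CNNs) are nevertheless trained to zero error by local search. The simplest explanation would be that overparameterization removes all suboptimal local minima. For nonlinear networks, results of this kind have required strong restrictions, such as linearly independent inputs \citep{Gori}, quadratic activations \citep{Solt}, noise on the activations \citep{Soudry}, or a modified architecture and loss \citep{Liang}.

\citet{NH17,NH18} came close to such a result for standard networks. Suppose that some layer has at least as many neurons as there are training samples, and that it is followed by a fully connected layer and a pyramidal network. They show that a critical point is a global minimum if the feature matrix of the wide layer and the upper weight matrices have full rank. The remaining parameters form a set of measure zero. However, every suboptimal critical point lies in this set, so its small measure does not decide whether bad local minima exist. \citet[after Theorem 4.5]{NH18} conjectured that they do not.

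For fully connected layers the conjecture was refuted. \citet{Petzka} and \citet{Ding22} construct suboptimal local minima in arbitrarily wide networks with smooth activations. The positive results since then establish weaker properties, see Table~\ref{tab:prior}. Wide networks have no bad valleys or basins \citep{Venturi,Nguyen19,NMH,Li22}, which still allows flat sets of bad local minima. Most activation regions of a ReLU network are benign \citep{Karhadkar}. Gradient descent succeeds near a random initialization if the number of channels is a large polynomial in the sample size \citep{ALS,Du19}. Analyses of the whole loss surface that use the convolutional structure have concerned a single filter with Gaussian inputs \citep{Brutzkus,Du18}, or linear and polynomial activations \citep{Kohn,Shahverdi}.

\begin{table}[t]
\caption{Results on the loss surface of wide networks with $N$ training samples. The width of a convolutional layer is the number of channels times the number of positions.}
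\label{tab:prior}
\begin{center}\small
\begin{tabular}{|l|l|l|}
\hline
Reference & Size & Conclusion\\
\hline
\citet{NH18} & width $\geq N$ & no bad critical points outside a null set\\
\citet{Nguyen19}, \citet{Li22} & width $\geq N$ & no bad valleys or basins\\
\citet{ALS} & $\mathrm{poly}(N)$ channels & no bad critical points near initialization\\
\citet{Ding22} & any width, fully connected & bad local minima exist\\
\hline
Theorem~\ref{thm:main} & width $\geq N-1$, shared weights & no bad local minima\\
Proposition~\ref{prop:untied} & any width, untied weights & bad local minima exist\\
\hline
\end{tabular}
\end{center}
\end{table}

In this paper we show that the conjecture becomes true once the weights are shared over enough positions. For sigmoid CNNs of any depth with a linear output layer, and for almost all inputs, we prove that every local minimum is global under the original width condition. With further fully connected layers, we remove the rank condition on the features and keep only the one on the upper weight matrices. The labels are arbitrary, and the loss may be the squared loss or the cross-entropy. To our knowledge, this is the first proof that an unmodified deep nonlinear architecture has no bad local minima when there are more samples than input dimensions. Along the way we replace the null set of filters with linearly dependent features by an explicit one: at slightly larger width, dependence occurs only if a channel is constant or copies another channel.

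We build on several earlier ideas. Local minima created by copying a neuron go back to \citet{FA}; see \citet{Ding26} for a recent analysis. \citet{Fukumizu19} observed that such copies tend to give saddles when a neuron has several outgoing weights. Counting parameters against generic samples is familiar from \citet{Sontag} and \citet{Amir}, and o-minimality was applied to sigmoid networks by \citet{MS}. Our independence lemma combines the theorem of \citet{Ax}, used as in \citet{Risch}, with a pole argument as in \citet{Fefferman}. The new step is to show that weight sharing makes the conditions for a bad local minimum overdetermined, at every point of the parameter space. The appendix contains all proofs.

\section{Deep Convolutional Networks}\label{sec:cnn}

Let $X=(x_1,\ldots,x_N)$ be the training images and $Y=(y_1,\ldots,y_N)$ their labels. An image $x\in\RR^d$ is given on a rectangular grid of \emph{sites}, with one or more colors per site. We call its $d$ coordinates \emph{pixels}. We write $[a]=\{1,\ldots,a\}$ and denote the width of layer $j$ by $n_j$.

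\begin{definition}[Network]
Layers $1,\ldots,k$ are convolutional, with rectangular filters, arbitrary strides, no padding and one bias per channel. Layers $k+1,\ldots,L$ are fully connected, with weights $W_j\in\RR^{n_{j-1}\times n_j}$, biases $b_j$, and widths $n_{k+1}\geq\dots\geq n_L=m$. All hidden layers use $\sigma(z)=1/(1+e^{-z})$, and the output layer is linear.
\end{definition}

Since $\tanh z=2\sigma(2z)-1$, a linear change of parameters transfers all our results to tanh. \citet{NH18} give each neuron its own bias. We share the bias within a channel, as is standard in practice.

Layer $k$ has $T$ channels and a $P'\times P''$ grid of positions. Thus $n_k=TP$ with $P=P'P''$. The neurons at position $p$ depend only on a \emph{window} of $R'\times R''$ sites, their receptive field, and we put $R=R'R''$. The windows are translates of each other, and each pixel lies in at most $R$ of them.

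Let $\alpha\in\RR^D$ collect the parameters of layers $1,\ldots,k-1$, so that $D=0$ if $k=1$. Let $h^p(x)\in\RR^l$ be the patch of layer $k-1$ that is read at position $p$, with a constant $1$ appended. Channel $t$ has a filter $w_t\in\RR^l$, which includes its bias, and computes
\[
z_t^p(x)=\inner{w_t,h^p(x)},\qquad \phi_t^p(x)=\sigma\big(z_t^p(x)\big).
\]
We write $\beta=(\alpha,w_1,\ldots,w_T)\in\RR^{D+Tl}$ for all convolutional parameters. The feature matrix $F_k\in\RR^{N\times n_k}$ has the entries $\phi_t^p(x_i)$. Finally, let $n=n_{k+1}$ and let $g(x)\in\RR^n$ be the pre-activation of layer $k+1$.

\begin{assumption}[Weight sharing]\label{ass:conv}
It holds that $P'\geq 2(R'-1)$, $P''\geq 2(R''-1)$ and
\begin{equation}\label{eq:P}
P\geq 5R\,(D+l+R+45n).
\end{equation}
\end{assumption}

The assumption holds for every architecture once the images are large enough. It involves neither $T$ nor $N$. At a fixed image size one can therefore reach $n_k\geq N$ for every $N$ by adding channels to layer $k$.

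As a running example, take the shape of the first layer of VGG \citep{VGG}, with $64$ filters of size $3\times3$ on $224\times224$ color images, and follow it by ten linear outputs. Then $P=49284$, while the right-hand side of \eqref{eq:P} is $21915$. The width exceeds three million, about $21$ times the input dimension, and there are $1792$ convolutional parameters.

\paragraph{Training objective.}
With $\theta$ denoting all parameters and $f_L$ the output, the objective is
\[
\Phi(\theta)=\sum_{i=1}^N\ell\big(f_L(x_i),y_i\big).
\]
We assume that $\ell(\cdot,y)$ is nonnegative, convex and real analytic, and that it is given by a finite formula in arithmetic operations, $\exp$ and $\log$. This covers the squared loss $\frac12\|f-y\|^2$, the logistic loss and the softmax cross-entropy.

\section{All Regular Filters Give Linearly Independent Features}\label{sec:features}

We need one condition on the data. It only excludes exact coincidences among the pixel values.

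\begin{assumption}[Training data]\label{ass:data}
The point $X\in\RR^{Nd}$ is generic, that is, it lies in no set with empty interior that can be defined from arithmetic, the exponential function, the labels and the loss (see Appendix~\ref{app:tools}).
\end{assumption}

For any fixed labels this excludes a set of $X$ of Lebesgue measure zero, by Lemma~\ref{lem:generic}. Hence every training set satisfies the assumption almost surely after arbitrarily small Gaussian noise is added to the images.

There are two evident ways in which the features can be dependent on every data set.

\begin{definition}[Regular filters]
Channel $t$ is \emph{dead} if $z_t^p$ is a constant function, and \emph{live} otherwise. Two live channels $t,t'$ are \emph{equivalent} if $z_t^p\equiv\pm z_{t'}^{p'}$ for some $p,p'\in\ZZ^2$, where the image is thought of as unbounded. We call $\beta$ \emph{regular} if all channels of layer $k$ are live and no two of them are equivalent.
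\end{definition}

In an equivalence the two windows must overlap. So the coordinates of $p-p'$ are at most $R'-1$ and $R''-1$ in absolute value. Assumption~\ref{ass:conv} then has two consequences.
\begin{itemize}
\item[(E1)] If $t\neq t'$ are equivalent, at least $P/4$ neurons of channel $t$ have a \emph{twin} in channel $t'$, meaning a neuron with the same pre-activation up to sign.
\item[(E2)] The channels of one equivalence class have at most $4P$ different pre-activations up to sign.
\end{itemize}

\begin{lemma}\label{lem:regular}
If $\beta$ is regular, then the constant $1$ and the $n_k$ functions $\phi_t^p$ are linearly independent.
\end{lemma}

For each fixed regular $\beta$, the lemma gives $F_k$ full rank for almost every $X$. This says nothing about filters that were fitted to $X$. Our first result exchanges the two quantifiers.

\begin{theorem}[Linearly Independent Features]\label{thm:features}
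Let Assumptions~\ref{ass:conv} and~\ref{ass:data} hold, and let $n_k\geq N+D+Tl$. Then $\operatorname{rank}F_k=N$ for \textbf{every} regular $\beta$.
\end{theorem}

Theorem 3.5 of \citet{NH18} gives full rank outside an unspecified null set of parameters that depends on the data. Here the exceptional set is explicit and does not depend on the data. The price is one additional neuron per convolutional parameter. The reason is that a rank drop imposes $n_k-N+1$ conditions on $F_k$, and shared filters have too few parameters to meet them.

\section{Optimization Landscape under Weight Sharing}\label{sec:landscape}

We say that $\theta$ \emph{interpolates} if $\nabla\ell(f_L(x_i),y_i)=0$ for every $i$. By convexity every summand of $\Phi$ is then minimal, so $\theta$ is a global minimum. For the squared loss this means $\Phi(\theta)=0$.

Let $\Delta\in\RR^{N\times n}$ be the backpropagated error at layer $k+1$. Its row $\Delta_i$ is the gradient of the $i$-th summand of $\Phi$ with respect to $g(x_i)$. At every critical point,
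\begin{equation}\label{eq:crit}
[F_k,\ones_N]^T\Delta=0.
\end{equation}
The following key result holds at every width.

\begin{theorem}[Structure of Local Minima]\label{thm:structure}
Let Assumptions~\ref{ass:conv} and~\ref{ass:data} hold, and let $\theta$ be a local minimum of $\Phi$ with $\Delta\neq0$. Then $\beta$ is regular and the columns of $[F_k,\ones_N]$ are linearly independent.
\end{theorem}

To see the idea, suppose that two channels coincide. At each position separately, one can move outgoing weight from one channel to the other without changing the loss. After every such small move the point is still a local minimum, so the derivative with respect to the shared bias must still vanish. This gives new equations at every position and no new unknowns. For an unshared neuron with one outgoing weight, the corresponding equation already follows from criticality. Most of the proof consists of showing that the new equations cannot all hold for generic images.

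By \eqref{eq:crit}, the conclusion of Theorem~\ref{thm:structure} forces $n_k+1\leq N-1$. This leads to our main result.

\begin{theorem}[No Bad Local Minima]\label{thm:main}
Let Assumptions~\ref{ass:conv} and~\ref{ass:data} hold, and let $n_k\geq N-1$.
\begin{enumerate}
\item If $L=k+1$, then every local minimum of $\Phi$ interpolates and is thus a global minimum.
\item The same holds if $L=k+2$ and the output is scalar.
\item For every $L$, each local minimum at which $W_{k+2},\ldots,W_L$ have full rank interpolates.
\end{enumerate}
\end{theorem}

The local minima in the theorem need not be strict, and the convolutional depth $k$ is arbitrary. For the cross-entropy with one-hot labels no finite $\theta$ interpolates. In that case part 1 says that $\Phi$ has no local minimum at all.

The width condition is optimal up to the number of convolutional parameters. For $L=k+1$ the network has $m(n_k+1)+D+Tl$ parameters. If $n_k<N-1-(D+Tl)/m$, then zero squared loss is impossible for almost all $Y$. So the bad local minima disappear essentially as soon as the network is large enough to fit the data.

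One might suspect that Theorem~\ref{thm:main} is due to the generic data or to the local connectivity. The next result shows that it is due to weight sharing. It uses the construction of \citet{FA}, as do the counterexamples of \citet{Petzka}.

\begin{proposition}[Untied Filters]\label{prop:untied}
Let $k=1$, $L=2$, $m=1$, and use the squared loss. Give each neuron of the first layer its own filter and bias. For every $P\geq1$ and $N\geq P(l+1)^2$ there is a nonempty open set of training sets $(X,Y)$ on which $\Phi$ has a suboptimal local minimum for every $T$ with $TP\geq N-1$.
\end{proposition}

Under Assumption~\ref{ass:conv}, almost every training set in this open set therefore gives bad local minima to the untied network and none to the CNN with the same neurons and connections.

With a few more positions, the descent directions can already be seen in the Hessian.

\begin{theorem}[Strict Saddles]\label{thm:saddle}
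Let Assumptions~\ref{ass:conv} and~\ref{ass:data} hold, let $L=k+1$ and $n_k\geq N-1$, and suppose that
\[
P\geq 5R\,(D+l+R+45n)+4Tl.
\]
Then at every critical point with positive semidefinite Hessian, either $\theta$ interpolates or all channels of layer $k$ are dead. If $k=1$, then $\theta$ interpolates.
\end{theorem}

The example of Section~\ref{sec:cnn} satisfies this stronger condition as well.

\begin{corollary}[Gradient Flow]\label{cor:flow}
Under the conditions of Theorem~\ref{thm:saddle}, the following holds for almost every initial point of $\dot\theta=-\nabla\Phi(\theta)$. Suppose that $k=1$, or that the loss at some time falls below that of every constant predictor. Then either $\|\theta\|\to\infty$, or $\theta$ converges to an interpolating global minimum.
\end{corollary}

The corollary does not restrict the scale of the initialization or the distance that the filters travel. It does not exclude divergence, and it gives no rate.

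\section{Conclusion}

A wide layer alone does not remove the bad local minima of a network, but a wide layer with sufficiently shared weights does. For sigmoid and tanh CNNs with a linear output layer and generic images, this confirms the conjecture of \citet{NH18} at their width threshold.

Several cases remain open. For general fully connected heads we still assume that the upper weight matrices have full rank. We do not treat max-pooling, unshared biases, or lower layers with more parameters than \eqref{eq:P} allows. It would also be interesting to cover other smooth activations such as softplus. For ReLU the statement is false, because a layer of inactive units gives a local minimum.

\appendix

\section{Tools}\label{app:tools}

\paragraph{Generic points.}
Let $\xi$ be a finite tuple of real numbers. A set or function is \emph{definable over $\xi$} if it is described by a first-order formula in $(\RR,+,\cdot,<,\exp)$ whose constants are entries of $\xi$, entries of the labels, or constants in the formula for $\ell$. A tuple of reals is \emph{free over $\xi$} if it lies in no set that is definable over $\xi$ and has empty interior. Assumption~\ref{ass:data} says that $X$ is free over the empty tuple.

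This structure is o-minimal \citep{Wilkie}. We use two standard consequences \citep{Dries,Pillay}.
\begin{itemize}
\item[(O1)] A definable set with empty interior has measure zero. The boundary of a definable set has empty interior. A definable function is $C^1$ outside a closed set with empty interior that is definable over the same tuple.
\item[(O2)] Freeness is independence in the pregeometry of definable closure. In particular, subtuples of free tuples are free. If a tuple is free over $\xi$ and $\xi'$ has $q$ entries, then after deleting at most $q$ of its entries it is free over $(\xi,\xi')$. Every tuple is the value of a function definable over $\xi$ at any maximal subtuple that is free over $\xi$.
\end{itemize}
The tuple $\xi'$ in (O2) is arbitrary. In our applications it depends on $X$.

\begin{lemma}\label{lem:generic}
\begin{itemize}
\item[(a)] Almost every $X\in\RR^{Nd}$ is generic.
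\item[(b)] If a real analytic function on a Euclidean space is definable over $\xi$ and vanishes at a point that is free over $\xi$, then it vanishes identically.
\item[(c)] Let $G$ be a smooth vector-valued function of $(X,\eta)$ that is definable over $\xi\in\RR^q$. Suppose that $G$ vanishes at a point $(X,\eta)$ with $X$ generic. Let $\Lambda$ be a linear space of vectors $\lambda$ with $\lambda^T\partial_\eta G=0$ at this point. Then $\lambda^T\partial_XG=0$ at this point for all $\lambda$ in a subspace of $\Lambda$ of codimension at most $q$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) There are countably many formulas, so this follows from (O1).

(b) The zero set is definable over $\xi$ and contains a free point. Hence it has nonempty interior.

(c) By (O2), the point $(X,\eta)$ has a maximal subtuple free over $\xi$ that contains at least $Nd-q$ entries of $X$. All other entries are definable functions of this subtuple. By (O1), these functions are $C^1$ on a neighborhood of it, and $G$ vanishes on their graph over a neighborhood of it. Differentiate with respect to the free entries of $X$. This gives a space of variations $\dot X$, of codimension at most $q$, each of which satisfies $\partial_XG\,\dot X+\partial_\eta G\,\dot\eta=0$ for some $\dot\eta$. For $\lambda\in\Lambda$ the covector $\lambda^T\partial_XG$ annihilates this space. So the linear map $\lambda\mapsto\lambda^T\partial_XG$ has rank at most $q$ on $\Lambda$.
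\end{proof}

\paragraph{Translates.}
Let $\psi$ be a nonconstant analytic function of one window, and let $\psi^p$ be its translate to position $p$. Order the positions and the pixels lexicographically, with the color compared last. The \emph{leading pixel} of $\psi^p$ is the last pixel on which it depends.

\begin{lemma}\label{lem:translates}
\begin{itemize}
\item[(a)] If $p$ is the last position with $c_p\neq0$, then $\sum_{p'}c_{p'}\psi^{p'}$ depends on the leading pixel of $\psi^p$. In particular, the $\psi^p$ are linearly independent modulo constants.
\item[(b)] Let $B$ be a set of sites. The vectors $c$ for which $\sum_pc_p\psi^p$ depends only on pixels at sites in $B$ form a space of dimension at most $|B|$.
\item[(c)] Let $X$ be generic and $0\neq r\in\RR^N$, and let $\psi$ and $r$ be definable over a tuple of $q$ numbers. If $\sum_ir_i\psi^p(x_i)=0$ for all $P$ positions, then $P\leq Rq$.
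\end{itemize}
\end{lemma}

\begin{proof}
The site of the leading pixel increases strictly with $p$. This gives (a), for the positions of any layer. The nonzero vectors of a space of dimension $e$ have $e$ different last nonzero indices, which gives (b).

For (c), delete at most $q$ entries of $X$ as in (O2). If $P>Rq$, then some window $p$ contains no deleted pixel in any image. By Lemma~\ref{lem:generic}(b), the sum $\sum_ir_i\psi^p(x_i)$ then vanishes identically in $X$. This is impossible, since $r\neq0$ and $\psi$ is not constant.
\end{proof}

\paragraph{Functional transcendence.}
We use the following case of \citet[Theorem 3]{Ax}.

\begin{lemma}[Ax]\label{lem:ax}
Let $\zeta_1,\ldots,\zeta_q$ be real analytic functions of $x\in\RR^d$ that are linearly independent over $\QQ$ modulo constants. Then the field $\RR(x,\zeta,e^\zeta)$ has transcendence degree at least $d+q$ over $\RR$.
\end{lemma}

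Ax states the bound $q+\rho$ for the field $\RR(\zeta,e^\zeta)$, where $\rho$ is the generic rank of the Jacobian of $\zeta$. The form above follows by adjoining $d-\rho$ coordinates that raise this rank to $d$.

\section{Proof of Lemma~\ref{lem:regular}}

We prove a stronger statement, which is needed later. Fix $\alpha$. Let $K_j$ be the field generated over $\RR$ by the pixels and by the functions $e^z$, where $z$ runs over the pre-activations of layers $1,\ldots,j$. It contains the neurons of layer $j$ and is closed under partial derivatives. Let $A_j\subset K_{j-1}$ be the space of affine combinations of the neurons of layer $j-1$, where layer $0$ consists of the pixels.

\begin{lemma}\label{lem:indep}
Let $z_1,\ldots,z_E\in A_k$ be nonconstant, with $z_a\not\equiv\pm z_{a'}$ for $a\neq a'$. Then the constant $1$ and the $3E$ functions $\sigma(z_a),\sigma'(z_a),\sigma''(z_a)$ are linearly independent over $K_{k-1}$.
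\end{lemma}

\begin{proof}
We first show the following by induction on $j\leq k$. If $\zeta_1,\ldots,\zeta_q\in A_j$ are $\QQ$-independent modulo constants, then their exponentials are algebraically independent over $K_{j-1}$.

For each $j'<j$, choose a maximal set $B_{j'}$ of pre-activations of layer $j'$ that is $\QQ$-independent modulo constants. Every element of $A_{j'+1}$ is algebraic over $\RR(e^{B_{j'}})$. By induction, the functions $e^{B_{j'}}$ are algebraically independent over $K_{j'-1}$. Hence $A_{j'+1}\cap K_{j'-1}=\RR$. Since $A_1+\dots+A_{j'}\subset K_{j'-1}$, the sum $A_1+\dots+A_j$ is direct modulo constants.

We may therefore apply Lemma~\ref{lem:ax} to the union of $B_1,\ldots,B_{j-1}$ and $\zeta$, all of which lie in $K_{j-1}$. With $q'=\sum_{j'}|B_{j'}|$, the field $K_{j-1}(e^\zeta)$ has transcendence degree at least $d+q'+q$. The field $K_{j-1}$ has transcendence degree at most $d+q'$. This completes the induction.

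Now choose $\zeta_1,\ldots,\zeta_q\in A_k$, $\QQ$-independent modulo constants, such that $z_a=\inner{\nu_a,\zeta}+\gamma_a$ with $\nu_a\in\ZZ^q\setminus\{0\}$ and $\gamma_a\in\RR$. The functions in the lemma are rational functions of $e^\zeta$ with real coefficients. By algebraic independence, a linear relation over $K_{k-1}$ is an identity of rational functions in $q$ indeterminates. There is then also such a relation over $\RR$, and it holds with $\zeta$ replaced by any vector in $\RR^q$.

Substitute $\zeta=sv$, where $s$ is a scalar variable and $v$ has $\QQ$-independent entries. We obtain a nontrivial relation among $1$ and the functions $\sigma,\sigma',\sigma''$ evaluated at $\mu_as+\gamma_a$. Here $\mu_a\neq0$, and the pairs $(\mu_a,\gamma_a)$ are distinct up to sign. The relation extends to complex $s$.

Among the indices that occur, take $a$ with $|\mu_a|$ maximal, and let $s_0=(\mathrm{i}\pi-\gamma_a)/\mu_a$. The poles of $\sigma$ are the odd multiples of $\mathrm{i}\pi$. If a term with index $a'$ has a pole at $s_0$, then the imaginary part gives $|\mu_{a'}|=|\mu_a|$, and the real part gives $(\mu_{a'},\gamma_{a'})=\pm(\mu_a,\gamma_a)$. Thus $a'=a$. The three terms with index $a$ have poles of orders $1$, $2$ and $3$ at $s_0$, and these cannot cancel.
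\end{proof}

If $\beta$ is regular, then the $z_t^p$ are nonconstant and distinct up to sign. For two neurons of the same channel this follows from Lemma~\ref{lem:translates}(a). So Lemma~\ref{lem:regular} follows from Lemma~\ref{lem:indep}.

\section{Proof of Theorem~\ref{thm:features}}

We show that a linear dependence among the rows of $F_k$ must involve many samples.

\begin{lemma}\label{lem:support}
Let Assumptions~\ref{ass:conv} and~\ref{ass:data} hold. Let channels $1,\ldots,\tau$ be live and pairwise inequivalent, where $\tau\geq1$, and let $\mathcal V_\tau$ be the span of their $\tau P$ features. Suppose that $r\in\RR^N$ has $s\geq1$ nonzero entries and that $\sum_ir_iv(x_i)=0$ for all $v\in\mathcal V_\tau$. Then:
\begin{itemize}
\item[(a)] $s>\tau(P-l)-D$;
\item[(b)] if $v\in\mathcal V_\tau$ satisfies $r_i\nabla v(x_i)=0$ for all $i$, then $v=0$.
\end{itemize}
\end{lemma}

\begin{proof}
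By Lemma~\ref{lem:indep}, the space $\mathcal V_\tau$ has dimension $\tau P$ and contains no nonzero constant. We first prove (a) and (b) under the additional hypothesis
\begin{equation}\label{eq:boot}
s\geq D+\tau(l+R).
\end{equation}

Let $\xi=(\alpha,w_1,\ldots,w_\tau)$, which has $D+\tau l$ entries. By (O2) and \eqref{eq:boot}, at least $\tau R$ images in the support of $r$ are jointly free over $\xi$. Let $v$ be as in (b), and fix a pixel $u$. The derivative $\partial_uv$ lies in the span of the at most $\tau R$ functions $\partial_u\phi_t^p$ whose window contains $u$. Choose a basis among these functions. The determinant of their values at equally many images is a nonzero analytic function of the images, and it is definable over $\xi$. By Lemma~\ref{lem:generic}(b) it does not vanish at the free images. As $\partial_uv$ vanishes at these images, $\partial_uv\equiv0$. This holds for all $u$, so $v$ is constant and hence zero. This proves (b).

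Next scale $r$ so that one entry equals $1$. Apply Lemma~\ref{lem:generic}(c), with no variable $\eta$, to the $\tau P$ equations $\sum_ir_i\phi_t^p(x_i)=0$. They are definable over $D+\tau l+s-1$ numbers. By (b), their gradients with respect to $X$ are linearly independent. Hence $\tau P\leq D+\tau l+s-1$, which is (a).

It remains to prove \eqref{eq:boot}, which we do by induction on $\tau$. Lemma~\ref{lem:translates}(c), applied to the first channel, gives $P\leq R(D+l+s)$. By \eqref{eq:P} this implies $s\geq D+l+R$, which is the case $\tau=1$. If \eqref{eq:boot} holds for $\tau$, then (a) and $P\geq2D+3l+2R$ give
\[
s>\tau(2D+2l+2R)-D\geq D+(\tau+1)(l+R).\qedhere
\]
\end{proof}

To prove Theorem~\ref{thm:features}, let $\beta$ be regular and suppose that $F_k^Tr=0$ with $r\neq0$. Lemma~\ref{lem:support}(a) with $\tau=T$ gives $N\geq s>n_k-Tl-D\geq N$, a contradiction.

\section{Proof of Theorem~\ref{thm:structure}}\label{app:structure}

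Let $\theta$ be a local minimum with $\Delta\neq0$, and let $r$ be a nonzero column of $\Delta$.

We start with a consequence of the second-order condition. Let $(c,c_0)$ lie in the kernel of $[F_k,\ones_N]$. Add a multiple of it to the incoming weights and the bias of the unit of layer $k+1$ that corresponds to $r$. This does not change $\Phi$. Since the Hessian is positive semidefinite, this direction lies in its kernel. The mixed derivative with respect to $\beta$ gives
\begin{equation}\label{eq:mixed}
\sum_ir_i\sum_{t,p}c_{tp}\,\nabla_\beta\phi_t^p(x_i)=0.
\end{equation}
We distinguish three cases. In the first we show that the kernel is trivial. The other two lead to contradictions.

\subsection*{Case 1: $\beta$ is regular}

Let $(c,c_0)$ lie in the kernel, and put $v=\sum_{t,p}c_{tp}\phi_t^p$. Regard $G=[F_k,\ones_N]^Tr$ as a function of $X$ and of the independent variables $\eta=(\beta,r)$. It is definable over the empty tuple, and it vanishes at our point by \eqref{eq:crit}.

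The vector $\lambda=(c,c_0)$ annihilates $\partial_rG$ because it lies in the kernel. It annihilates $\partial_\beta G$ by \eqref{eq:mixed}. Lemma~\ref{lem:generic}(c) with $q=0$ gives $\lambda^T\partial_XG=0$, that is, $r_i\nabla v(x_i)=0$ for all $i$. By Lemma~\ref{lem:support}(b) we get $v=0$. Hence $c=0$ by Lemma~\ref{lem:regular}, and then $c_0=0$.

\subsection*{Case 2: $\beta$ is not regular and some channel is live}

We choose a set $\mathcal C$ of channels, a channel $t\in\mathcal C$, one entry $\omega$ of $w_t$, and a set $\Pi$ of positions.
\begin{itemize}
\item If there is a dead channel, let $\mathcal C$ be the set of all dead channels and let $\Pi$ contain all positions. Let $\omega$ be the weight of channel $t$ on a nonconstant entry of $h^p$. Such an entry exists because some channel is live.
\item Otherwise let $\mathcal C$ be an equivalence class with at least two channels, and let $\omega$ be the bias of channel $t$. Let $\Pi$ be the set of positions at which the neuron of channel $t$ has a twin in another channel.
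\end{itemize}
In both cases all channels outside $\mathcal C$ are live, and $|\Pi|\geq P/4$ by (E1). The functions $\psi^p=\partial_\omega\phi_t^p$ are the translates of a nonconstant function. In the dead case $\psi^p$ is a nonzero multiple of an entry of $h^p$. In the twin case $\psi^p=\sigma'(z_t^p)$.

\paragraph{Step 1: coordinates.}
Let $\tau\geq1$ be the number of equivalence classes of live channels. Choose a representative of each class, taking $t$ for $\mathcal C$ in the twin case. Up to sign, the nonconstant pre-activations of layer $k$ are translates $z_1,\ldots,z_E$ of those of the representatives. They are distinct up to sign, and $E\leq4\tau P$ by (E2). Using $\sigma(-z)=1-\sigma(z)$, we can write
\begin{equation}\label{eq:g}
g=b+\sum_{a=1}^EU_a\,\sigma(z_a),\qquad b,U_a\in\RR^n.
\end{equation}

Keep $\alpha$ and the filters in $\mathcal C$ fixed. Let the other filters vary in the linear space on which all identities $z_{t'}^p\equiv\pm z_{t''}^{p'}$ that hold among them at $\theta$ remain true. This space is definable over $\alpha$, and we use coordinates in a basis that is definable over $\alpha$, for instance the reduced echelon basis. Let $\eta$ consist of these coordinates, the vectors $b$ and $U_a$, and all parameters above layer $k+1$.

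Every $\eta$ is realized by network parameters that depend affinely on $\eta$ and pass through $\theta$. Indeed, it suffices to adjust $b_{k+1}$ and the outgoing weights of one neuron for each $a$. By \eqref{eq:g}, the loss as a function of $(X,\eta)$ is definable over $(\alpha,w_t)$, which has $D+l$ entries. We denote the values at $\theta$ by $\eta^*$ and $\omega^*$.

\paragraph{Step 2: equations at every position.}
Let $c=(c_p)_{p\in\Pi}$ with $c_p\in\RR^n$. Add $c_p$ to the outgoing weights of neuron $(t,p)$, and compensate in $b_{k+1}$ and, in the twin case, in the outgoing weights of a twin. If $\omega$ also varies, this adds
\[
\sum_{p\in\Pi}c_p\big(\phi_t^p|_{\omega}-\phi_t^p|_{\omega^*}\big)
\]
to $g$. Denote the resulting loss by $\Phi(\eta,\omega,c)$. For all $X$ and $\eta$ we have
\[
\Phi(\eta,\omega^*,c)=\Phi(\eta,\omega^*,0),\qquad
\partial_\omega\Phi(\eta,\omega^*,c)=\partial_\omega\Phi(\eta,\omega^*,0)+G_c(X,\eta),
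\]
where
\[
G_c(X,\eta)=\sum_i\inner{\Delta_i(X,\eta),V_c(x_i)},\qquad V_c=\sum_{p\in\Pi}c_p\psi^p.
\]
For small $c$, the point $(\eta^*,\omega^*,c)$ is close to $\theta$ and has the same loss. So it is a local minimum too. As $G_c$ is linear in $c$, it follows that
\begin{equation}\label{eq:Gc}
G_c(X,\eta^*)=0\quad\text{for all }c.
\end{equation}

The Hessian with respect to $(\eta,\omega)$ is positive semidefinite at each of these points. Its block $H=\nabla_\eta^2\Phi$ does not depend on $c$. Its off-diagonal block is a fixed vector plus $\nabla_\eta G_c$, and it must be orthogonal to $\ker H$. Hence $\nabla_\eta G_c$ is orthogonal to $\ker H$. So there is a vector $\delta_c$, linear in $c$, with
\begin{equation}\label{eq:range}
H\delta_c+\nabla_\eta G_c=0.
\end{equation}

\paragraph{Step 3: differentiation with respect to the images.}
The system that consists of $\nabla_\eta\Phi=0$ and \eqref{eq:Gc} is definable over $(\alpha,w_t)$. By \eqref{eq:range}, the combination $G_c+\inner{\delta_c,\nabla_\eta\Phi}$ of its equations has zero derivative with respect to $\eta$. By Lemma~\ref{lem:generic}(c), there is a subspace $\Sigma\subseteq(\RR^n)^\Pi$ of codimension at most $D+l$ such that, for $c\in\Sigma$, this combination also has zero derivative with respect to $X$.

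Fix $c\in\Sigma$, and let a dot denote the derivative with respect to $\eta$ in the direction $\delta_c$. Then
\[
\dot g=\dot b+\sum_a\dot U_a\,\sigma(z_a)+\sum_aU_a\,\dot z_a\,\sigma'(z_a).
\]
Here $\dot z_a=0$ if $z_a$ belongs to $\mathcal C$. Otherwise $\dot z_a$ is a translate of $\inner{\dot w_{t'},h^p}$, where $t'$ is the representative of its class.

The $i$-th summand of $G_c+\inner{\delta_c,\nabla_\eta\Phi}$ is $\inner{\Delta_i,(V_c+\dot g)(x_i)}$ plus a term that comes from the parameters above layer $k+1$. Both this term and $\Delta_i$ depend on $x_i$ only through $g(x_i)$. By the chain rule there are thus vectors $\Gamma_i\in\RR^n$ such that
\begin{equation}\label{eq:vi}
\nabla v_i(x_i)=0\ \text{ for all } i,\qquad\text{where }\ v_i=\inner{\Delta_i,V_c+\dot g}+\inner{\Gamma_i,g}.
\end{equation}
In the definition of the function $v_i$, the vectors $\Delta_i$ and $\Gamma_i$ are constants.

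\paragraph{Step 4: some $v_i$ depends on few pixels.}
Up to additive constants, the functions $g$, $\dot g$ and $V_c$ are definable over a tuple $\xi$ that consists of
\begin{itemize}
\item $\alpha$, the $\tau$ representative filters and their variations;
\item the vectors $U_a$ and $\dot U_a$;
\item the vectors $c_p$, multiplied in the dead case by the constant $\sigma'(z_t^p)$.
\end{itemize}
By \eqref{eq:P} we have $D+l\leq P/5$. So the length of $\xi$ is at most
\[
D+2\tau l+8n\tau P+nP\leq 9.4\,n\tau P.
\]
Let $I=\{i:\Delta_i\neq0\}$. By \eqref{eq:crit} and Lemma~\ref{lem:support}(a),
\[
|I|>\tau(P-l)-D\geq0.8\,\tau P.
\]
Delete entries of $X$ as in (O2) so that the rest is free over $\xi$. Some image $x_i$ with $i\in I$ loses at most $12n$ pixels. After deleting at most $2n$ further pixels, the rest of $x_i$ is free over $(\xi,\Delta_i,\Gamma_i)$.

Let $B$ be the set of sites that share a window with a deleted pixel of $x_i$. Then $|B|\leq14n\cdot4R=56nR$. The function $v_i$ is a sum of functions of single windows. So if the site of a pixel $u$ is not in $B$, then $\partial_uv_i$ depends on no deleted pixel. By \eqref{eq:vi} and Lemma~\ref{lem:generic}(b), we get $\partial_uv_i\equiv0$ for every such $u$.

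\paragraph{Step 5: separating $V_c$ from the other terms.}
We can write
\[
v_i=\kappa_0+\sum_a\gamma_a\sigma(z_a)+\sum_a\kappa_a\sigma'(z_a),\qquad \gamma_a\in\RR,\quad\kappa_0,\kappa_a\in K_{k-1}.
\]
In the dead case, $\kappa_0$ equals $\inner{\Delta_i,V_c}$ up to a constant. In the twin case, $\kappa_a=\inner{\Delta_i,c_p}$ whenever $z_a=z_t^p$ with $p\in\Pi$, because $\dot z_a=0$ for these $a$. For a pixel $u$ whose site is not in $B$,
\[
0\equiv\partial_uv_i=\partial_u\kappa_0+\sum_a(\gamma_a\partial_uz_a+\partial_u\kappa_a)\,\sigma'(z_a)+\sum_a\kappa_a\,\partial_uz_a\,\sigma''(z_a).
\]
All coefficients lie in $K_{k-1}$. Lemma~\ref{lem:indep} gives $\partial_u\kappa_0\equiv0$ and $\kappa_a\partial_uz_a\equiv0$ for every $a$. In both cases we conclude that
\begin{equation}\label{eq:local}
\sum_{p\in\Pi}\inner{\Delta_i,c_p}\psi^p\quad\text{depends only on pixels at sites in }B.
\end{equation}

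\paragraph{Step 6: counting dimensions.}
We have shown that each $c\in\Sigma$ satisfies \eqref{eq:local} for some $i\in I$ and some $B$ with $|B|\leq56nR$. There are finitely many pairs $(i,B)$, and for each pair \eqref{eq:local} is a linear condition on $c$. A real vector space is not a finite union of proper subspaces. Hence one pair $(i,B)$ works for all $c\in\Sigma$.

Since $\Delta_i\neq0$, the map $c\mapsto(\inner{\Delta_i,c_p})_{p\in\Pi}$ from $(\RR^n)^\Pi$ to $\RR^\Pi$ is onto. So the image of $\Sigma$ has dimension at least $P/4-D-l$. Lemma~\ref{lem:translates}(b) now gives
\begin{equation}\label{eq:final}
P/4-D-l\leq56nR.
\end{equation}
This contradicts \eqref{eq:P}, which implies $P\geq5(D+l)+225nR$.

\subsection*{Case 3: all channels are dead}

From layer $k$ on, all images have the same activations, and in particular the same output $o\in\RR^m$. Hence $r_i=\inner{\nu,\nabla\ell(o,y_i)}$ for some $\nu\in\RR^m$ that does not depend on $i$. So $r$ is definable over $2m\leq2n$ numbers.

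Let $j\leq k$ be the first layer all of whose neurons are constant functions. Let $\omega$ be a weight of layer $j$ that reads a nonconstant channel of layer $j-1$, and put $\psi^p=\partial_\omega\phi_1^p$. This is a linear combination of the neurons of that channel. If $j=k$, it is a nonzero multiple of one of them.

If $j<k$, perturb the weights of layers $j+1,\ldots,k$ slightly, and adjust their biases so that all pre-activations keep their values. This is possible because these values do not depend on the image or on the position. The loss and $\Delta$ do not change, so the new point is again a local minimum. The coefficients of the linear combination $\psi^p$ are polynomials in the perturbed weights. They are not all zero, as one sees by taking all these weights positive. So we can choose the perturbation such that some coefficient is nonzero.

In either case $\psi^p$ is nonconstant, by Lemma~\ref{lem:translates}(a) for layer $j-1$. It is definable over the current value of $(\alpha,w_1)$. The column of $F_k$ that belongs to neuron $(1,p)$ is a multiple of $\ones_N$. Thus \eqref{eq:mixed} gives $\sum_ir_i\psi^p(x_i)=0$ for every $p$. Lemma~\ref{lem:translates}(c) yields $P\leq R(D+l+2n)$, which contradicts \eqref{eq:P}. This completes the proof of Theorem~\ref{thm:structure}.

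\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\theta$ be a local minimum. If $\Delta\neq0$, then $[F_k,\ones_N]$ has rank $n_k+1\geq N$ by Theorem~\ref{thm:structure}, and rank at most $N-1$ by \eqref{eq:crit}. Hence $\Delta=0$.

Backpropagation gives
\[
\Delta_i=S_{k+1}W_{k+2}\cdots S_{L-1}W_L\,\nabla\ell\big(f_L(x_i),y_i\big),
\]
where the $S_j$ are diagonal matrices whose entries are values of $\sigma'>0$. The product is empty if $L=k+1$. Since the widths do not increase, each $W_j$ of full rank is injective. This proves parts 1 and 3. It also proves part 2 when $W_L\neq0$.

For the remaining case we note that
\begin{equation}\label{eq:exists}
\operatorname{rank}[F_k,\ones_N]=N\quad\text{for some }\beta.
\end{equation}
Indeed, set all entries of $\alpha$ and $w_1$ to $1$, and let $w_t=t\,w_1$. This $\beta$ is regular by Lemma~\ref{lem:translates}(a). By Lemma~\ref{lem:regular}, some $N\times N$ minor of $[F_k,\ones_N]$ is a nonzero analytic function of $X$. It is definable over the empty tuple, so it does not vanish at a generic $X$.

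Now let $L=k+2$, $m=1$ and $W_L=0$. The loss does not depend on the first $k+1$ layers, so every small perturbation of them is a local minimum. Put $e_i=\ell'(b_L,y_i)$, and let $g_1$ be the first entry of $g$. The derivative of $\Phi$ with respect to the first entry of $W_L$ is $\sum_ie_i\sigma(g_1(x_i))$. It vanishes on an open set of parameters of the first $k+1$ layers, and by analyticity for all of them. By \eqref{eq:exists} the values $g_1(x_i)$ can be prescribed arbitrarily. Hence $e_i=0$ for all $i$.

\section{Proof of Proposition~\ref{prop:untied}}

Fix a filter $w$ for which $z^p=\inner{w,h^p}$ is nonconstant. By Lemma~\ref{lem:indep}, the functions
\[
1,\qquad\sigma(z^p),\qquad\sigma'(z^p)\,h^p_a,\qquad\sigma''(z^p)\,h_a^ph_{a'}^p\qquad(1\leq a\leq a'\leq l)
\]
are linearly independent. There are at most $P(l+1)^2\leq N$ of them. Choose a generic $X$ at which their value vectors are linearly independent. Then there is $r\in\RR^N$ that is orthogonal to the value vectors of the first three families and satisfies
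\[
\sum_ir_i\,\sigma''\big(z^p(x_i)\big)\,h^p(x_i)h^p(x_i)^T=\mathbb I_l\quad\text{for all }p.
\]
Put $y_i=\sum_p\sigma(z^p(x_i))-r_i$.

Consider first the untied network with one neuron per position. The point with filters $w_p=w$, output weights $a_p=1$ and output bias $0$ has residual $r$ and is critical. Its Hessian is the Gram matrix of the first three families plus an identity block for each filter, so it is positive definite. By the implicit function theorem, every nearby training set has a nearby critical point. There the residual $r$ is nonzero, $\sum_ir_i=0$, and $a_p>0$. Moreover, the function
\[
\chi_p(w')=\sum_ir_i\,\sigma\big(\inner{w',h^p(x_i)}\big)
\]
has value zero, gradient zero and a positive definite Hessian at $w_p$. Hence $\chi_p\geq0$ near $w_p$.

Replace each neuron by $T$ copies with output weight $a_p/T$. Let $f\in\RR^N$ be the output vector at this point. Let $\tilde f$ be the output vector at a nearby point with filters $w_{tp}$ and output weights $a_{tp}>0$. Then $\inner{r,f}=0$ and $\langle r,\tilde f\rangle=\sum_{t,p}a_{tp}\chi_p(w_{tp})\geq0$. By convexity,
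\[
\tfrac12\|\tilde f-Y\|^2\geq\tfrac12\|f-Y\|^2+\langle r,\tilde f-f\rangle\geq\tfrac12\|f-Y\|^2>0.
\]
So we have a local minimum with positive loss for every $T$.

The argument for \eqref{eq:exists} does not use Assumption~\ref{ass:conv}. It gives rank $N$ at $X$ for the smallest $T$ with $TP\geq N-1$, and this persists near $X$. On a neighborhood of $(X,Y)$, zero loss is therefore attainable for this $T$ and all larger ones. Hence the local minimum is suboptimal.

\section{Proof of Theorem~\ref{thm:saddle}}

Let $\theta$ be a critical point with positive semidefinite Hessian that does not interpolate. Since $L=k+1$, this means $\Delta\neq0$. We go through the cases of Appendix~\ref{app:structure}.

Equation \eqref{eq:mixed} and Case 1 use only criticality and the sign of the Hessian. Together with \eqref{eq:crit} and $n_k\geq N-1$, they show that $\beta$ is not regular.

In Case 2, local minimality was used only to obtain \eqref{eq:Gc} and \eqref{eq:range}. We now keep all filters fixed in Step 1 and take $\eta=(b,U_1,\ldots,U_E)$. The loss is constant in the direction $c$, so this direction lies in the kernel of the Hessian. The mixed derivative with respect to $\omega$ gives \eqref{eq:Gc}.

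For \eqref{eq:range}, let $H_i\succeq0$ be the Hessian of $\ell(\cdot,y_i)$ at $g(x_i)$. Since $g$ is linear in $\eta$, a direction in $\ker H$ satisfies $\sum_i\dot g(x_i)^TH_i\,\dot g(x_i)=0$. Then $\dot\Delta_i=H_i\,\dot g(x_i)=0$ for all $i$, so $G_c$ has zero derivative in this direction. Thus $\nabla_\eta G_c$ is orthogonal to $\ker H$, which gives \eqref{eq:range}.

The system in Step 3 is now definable over $\beta$, so $\Sigma$ has codimension at most $D+Tl$. Steps 4 and 5 are unchanged. In place of \eqref{eq:final} we obtain $P/4-D-Tl\leq56nR$, which contradicts the assumption on $P$.

Hence all channels are dead. If $k=1$, then $j=k$ in Case 3. The argument there needs no perturbation and uses only \eqref{eq:mixed}, so this possibility is excluded as well.

\section{Proof of Corollary~\ref{cor:flow}}

Since $\Phi\geq0$, the flow exists for all positive times. Since $\Phi$ is analytic, the theorem of {\L}ojasiewicz shows that each trajectory either tends to infinity in norm or converges to a critical point \citep{Absil}.

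For a $C^1$ self-map of a Euclidean space with everywhere invertible derivative, the initial points whose iterates converge to a fixed point with an eigenvalue of modulus larger than one form a null set \citep{Lee}. The time-one map of the flow is such a map, and its derivative at a critical point is $\exp(-\nabla^2\Phi)$. So for almost every initial point, a finite limit has a positive semidefinite Hessian.

By Theorem~\ref{thm:saddle}, such a limit interpolates, unless $k>1$ and the network is constant there. A constant limit is impossible once the loss has fallen below that of every constant predictor, because $\Phi$ does not increase along the flow.

\end{document}
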